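# Score-Based Identification of Tensor Networks with Cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

Tensor network structure search tries to recover a graph and its bond dimensions from a tensor. Ranks of flattenings answer this question for trees and for networks whose modes are exponentially large in the vertex degrees. For other networks, every flattening can have full rank, and it has been unclear whether the tensor determines the structure at all. We prove that if a network is locally identifiable with one slice to spare, then its graph, bond dimensions and cores are generically identifiable among all graphs and bond dimensions on the same modes. The true structure uniquely minimizes the number of parameters modulo gauge, and the spare slice cannot be dropped in general. The condition holds on every graph once the mode sizes reach the sum, rather than the product, of the incident bond dimensions (plus one). It also holds for binary modes on large rings, lattices and graphs of large girth. For a model of dimension $d$, the structure is determined by $d+1$ random examples.

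## 1 Introduction

Tensor networks represent a large tensor by small cores joined along the edges of a graph. They serve as predictors (Stoudenmire & Schwab, 2016) and as models for compression and completion, often on graphs with cycles such as rings (Zhao et al., 2016) and complete graphs (Zheng et al., 2021). Since the appropriate graph is rarely known, structure search methods select it from data by trading fit against size (Li & Sun, 2020; Hashemizadeh et al., 2020). This raises an identifiability problem: if a tensor was generated by a network, is that network the smallest one that explains it?

Existing answers rely on flattenings. On a tree, the minimal bond dimensions are flattening ranks (Ye & Lim, 2018). Recent work compares the models of different trees (Garzón Mora & Haase, 2026) and learns an unknown tree (Cohen, 2026). Flattening ranks also reveal the graph of an *injective* network, in which each mode size is at least the product of the incident bond dimensions. Outside these cases, they may carry no information.

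A second line of work keeps the graph fixed. Molnár et al. (2018) proved that the cores are unique up to gauge if the network can be suitably divided into injective regions. Their theorem does not compare different graphs, and the required regions need not exist on expanders. Bernardi et al. (2023) bounded the dimension of tensor network varieties and showed that the bound is attained in the injective range. Bernardi & Gesmundo (2026) studied the triangle. Dimension results concern only local uniqueness. To our knowledge, no earlier result identifies a non-injective network with cycles among arbitrary competing graphs.

**Contributions.**

- We show that local identifiability with one spare slice implies global identifiability of the structure and the cores (Theorem 1). Nothing is assumed about the competing structures.
- We deduce identification from $d+1$ noiseless examples, and consistency of BIC-type selection under noise (Corollary 1).
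- We verify the condition on arbitrary graphs with mode sizes linear in the degrees (Section 4), and on lattices and graphs of large girth with binary modes (Section 5). Both sections cover networks whose flattenings all have full rank.

**Notations.** Spaces are complex, and the standard basis of a bond space is $e_0,e_1,\dots$. A property is *generic* if it holds on a nonempty Zariski open set. It then holds for almost all real parameters. We write $1_v$ for the $v$th unit vector of $\mathbb Z^N$.

## 2 Tensor Network Models

### 2.1 Preliminaries and Problem Setting

Fix $N\ge2$ vertices and mode sizes $n=(n_1,\dots,n_N)$. A *structure* $r$ assigns a positive integer $r_{uv}$ to each unordered pair of vertices. Its edges are the pairs with $r_{uv}>1$, so $r$ encodes both the graph and the bond dimensions. Let

$$B_v=\bigotimes_{u\ne v}\mathbb C^{r_{uv}},\qquad R_v=\dim B_v.$$

The factors of $B_v$ are the *legs* of $v$. Contracting the two legs of every pair defines a multilinear form $\Omega_r$ on $B_1\times\dots\times B_N$.

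The *core* $a_v$ is a list of $n_v$ *slices* $a_{v,i}\in B_v$. The cores generate the tensor

$$T_r(a)_{x_1\dots x_N}=\Omega_r(a_{1,x_1},\dots,a_{N,x_N}).$$

The *environment* of $v$ is the linear map $E_v(a):B_v\to\bigotimes_{u\neq v}\mathbb C^{n_u}$ obtained by contracting all the other cores. It does not depend on $a_v$, and the subtensor of $T_r(a)$ with $x_v=i$ is $E_v(a)a_{v,i}$.

Given $T_r(a)$ for generic $a$, the goal is to identify $r$ and, as far as possible, $a$.

### 2.2 Gauge Indeterminacy

For $u<v$, applying $g\in SL(r_{uv})$ to the leg $uv$ of $u$ and $g^{-\top}$ to that of $v$ leaves the tensor unchanged. So does multiplying the cores by scalars with product one. These operations generate the *gauge group*. Its Lie algebra is

$$\mathfrak g=\bigoplus_{u<v}\mathfrak{sl}(r_{uv})\oplus\Big\{t\in\mathbb C^N:\sum_v t_v=0\Big\}.$$

An element $X\in\mathfrak g$ induces an operator $X_v$ on each $B_v$. We write $X\cdot a=(X_va_{v,i})_{v,i}$. This vector always lies in the kernel of the differential $dT_r|_a$.

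**Definition 1 (Rigidity).** A point $a$ is *rigid* if

1. $X\mapsto X\cdot a$ is a bijection from $\mathfrak g$ onto $\ker dT_r|_a$, and
2. every environment $E_v(a)$ is injective.

The pair $(r,n)$ is rigid if it has a rigid point.

These conditions are lower bounds on ranks. Hence one rigid point shows that generic points are rigid.

**Lemma 1 (Monotonicity).** *Adding a slice to a rigid point gives a rigid point.*

All proofs are given in Appendix A.

## 3 Score-Based Identification of Tensor Networks

### 3.1 Varieties and the Scoring Function

Let $V(r)$ be the Zariski closure of the image of $T_r$. This irreducible variety consists of the tensors that structure $r$ can approximate arbitrarily well. We score a structure by its number of parameters modulo gauge:

$$\operatorname{score}(r)=\sum_v n_vR_v-\max_a\dim(\mathfrak g\cdot a).$$

Computing the score takes one matrix rank at a random point and no contraction of the network. It is an upper bound on $\dim V(r)$ (Bernardi et al., 2023), because $\mathfrak g\cdot a\subseteq\ker dT_r|_a$. If $(r,n)$ is rigid, then

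$$\operatorname{score}(r)=\dim V(r)=\sum_vn_vR_v-\sum_{u<v}(r_{uv}^2-1)-(N-1).\tag{1}$$

### 3.2 Identification up to Algebraic Equivalence

Call $r$ and $r'$ *algebraically equivalent* if $V(r)=V(r')$. Minimizing the dimension identifies a structure up to this relation. The argument is the one used for causal models by Ghassami et al. (2020) and Ng et al. (2024, Theorem 1).

**Proposition 1 (Algebraic equivalence).** *For fixed $n$, there are finitely many distinct varieties $V(r')$. For generic $a$, if $T_r(a)\in V(r')$ and $\dim V(r')\le\dim V(r)$, then $V(r')=V(r)$.*

Algebraically equivalent structures can have different graphs, even under rigidity.

**Example 1.** Take $n=(4,2,6)$ and the path with $r_{12}=4$ and $r_{23}=6$. Its 100 parameters map onto the whole 48-dimensional space, and $\dim\mathfrak g=52$. For generic cores, the end cores are invertible, so $X\mapsto X\cdot a$ is injective. The environments are injective as well. The path is therefore rigid, and it stays rigid when $n_1$ and $n_3$ increase.

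By Kronecker's normal form, a generic pair of $4\times6$ matrices is equivalent to $(P_1\otimes I_2,P_2\otimes I_2)$, where $P_1,P_2$ are $2\times3$ matrices. The factor $I_2$ is a bond that bypasses vertex 2. Hence, for all $n_1,n_3$, the path is algebraically equivalent to the triangle with $(r'_{12},r'_{23},r'_{13})=(2,3,2)$.

### 3.3 Exact Identification

One spare slice excludes every coincidence of this kind.

**Assumption 1 (Redundant rigidity).** For every vertex $v$, we have $n_v\ge2$ and $(r,n-1_v)$ is rigid.

**Theorem 1 (Identifiability).** *Suppose that $(r,n)$ satisfies Assumption 1.*

1. *If $V(r')=V(r)$ for a structure $r'$, then $r'=r$.*
2. *For generic $a$, the structure $r$ is the unique minimizer of $\operatorname{score}(r')$, and also of $\dim V(r')$, subject to $T_r(a)\in V(r')$.*
3. *For generic $a$, every $c$ with $T_r(c)=T_r(a)$ is a gauge transform of $a$.*

**Remark 1.** By Lemma 1, rigidity at mode sizes $n$ implies all three conclusions at mode sizes $n+(1,\dots,1)$. Example 1 shows that rigidity at $n$ does not imply them at $n$.

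The proof recovers the images of the environments from the tangent space of $V(r)$. This forces the cores of any equivalent network to map linearly to the true cores. Its gauge algebra then embeds in the true one, and we show that the embedding respects edges. Related principles are known elsewhere: vertex-redundant rigidity implies global rigidity for frameworks (Tanigawa, 2015), and non-defectivity yields identifiability for secant varieties (Casarotti & Mella, 2023). In those results the model is fixed, whereas here it must also be recovered.

### 3.4 Identification from Samples

An *example* consists of independent standard Gaussian vectors $z_v\in\mathbb R^{n_v}$ and the response $y=\langle T,z_1\otimes\dots\otimes z_N\rangle$.

**Corollary 1 (Consistency).** *Suppose that Assumption 1 holds. Let $T=T_r(a)$ for generic real $a$, and let $d$ be the number in (1).*

1. *Given $d+1$ independent examples, almost surely the only pair $(r',S)$ such that $\operatorname{score}(r')\le d$, $S\in V(r')$ and $S$ fits the examples is $(r,T)$.*
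2. *Suppose that $m$ responses are observed with i.i.d. centered noise of finite variance, independent of the inputs. Let $\mathrm{RSS}$ be the residual sum of squares, and let $\lambda_m\to\infty$ with $\lambda_m=o(m)$. With probability tending to one, $r$ is the unique minimizer of*
$$\inf_{S\in V(r'),\ S\text{ real}}\mathrm{RSS}(S)+\lambda_m\operatorname{score}(r').$$

## 4 Networks on Arbitrary Graphs

Injectivity requires $n_v\ge\prod_ur_{uv}$. For identifiability, a sum is enough.

**Proposition 2.** *Every structure is rigid when $n_v\ge1+\sum_{u\ne v}(r_{uv}-1)$ for all $v$. Consequently, Theorem 1 applies whenever*

$$n_v\ge2+\sum_{u\ne v}(r_{uv}-1)\quad\text{for all }v.$$

For the complete graph with bond dimension 2, this lowers the required mode size from $2^{N-1}$ to $N+1$.

For instance, take $N=6$ and $n_v=8$. The model has dimension 1486 in a space of dimension 262144. When all sizes are powers of two, generic flattening ranks equal minimum cuts (Cui et al., 2016), and here this shows that every flattening has full rank. The graph, bond dimensions and cores are nevertheless identifiable.

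## 5 Networks with Binary Modes

On large sparse graphs, the mode sizes need not grow at all. In this section, all edges of the true graph have the same bond dimension $D\ge2$, and all $n_v\ge2$. Competing structures remain arbitrary.

**Proposition 3 (Rings and lattices).** *The periodic lattice $(\mathbb Z/L)^k$ satisfies Assumption 1 if $L\ge6k(\lceil\log_2D\rceil+1)$.*

The case $k=1$ is the tensor ring. The proof uses a first-order version of the blocking argument of Molnár et al. (2018). The next result needs no such division into injective regions.

**Proposition 4 (Large girth).** *Every graph with minimum degree at least 2 and girth at least $2D+9$ satisfies Assumption 1.*

If $D=2^j$, the modes are binary, and the edge expansion is at least $1/j$, then the minimum-cut formula again gives full rank for every flattening. Theorem 1 still identifies such a network when its girth is large.

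## 6 Conclusion and Discussion

Under redundant rigidity, a generic tensor determines the network that generated it, and the number of parameters modulo gauge selects that network. This covers networks with cycles on which flattening ranks are uninformative.

The results concern identifiability and do not give an efficient search algorithm. Candidate networks have one core per mode. With additional hidden cores some ambiguity is unavoidable, since a matrix can be inserted on any edge. We also leave open whether the uncorrected count $\sum_vn_vR_v$ identifies the structure.

# Supplementary Material

## A Proofs

### A.1 Proofs of Lemma 1 and Proposition 1

*Proof of Lemma 1.* Add a slice at $v$. The environments and the map $X\mapsto X\cdot a$ remain injective. Let $\delta$ lie in the new kernel. Its restriction to the old slices lies in the old kernel, so after subtracting some $X\cdot a$ it is supported on the new slice. That remainder is killed by $E_v(a)$ and is therefore zero. ∎

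*Proof of Proposition 1.* Padding cores with zeros shows that $V(r')\subseteq V(r'')$ if $r'\le r''$ entrywise. By Dickson's lemma, every infinite sequence of structures has an infinite nondecreasing subsequence. Infinitely many distinct varieties would thus give an infinite strictly increasing chain of irreducible varieties, which is impossible.

For each of the finitely many $V(r')$ that do not contain $V(r)$, the set $T_r^{-1}(V(r'))$ is a proper closed set. Take $a$ outside their union. Then $T_r(a)\in V(r')$ implies $V(r)\subseteq V(r')$. Irreducibility and the dimension inequality give equality. ∎

### A.2 Proof of Theorem 1

Write $T=T_r$ and $V=V(r)$. Primes denote the objects belonging to $r'$. Call $a$ *good* if deleting any one slice leaves a rigid point and $T(a)$ is a smooth point of $V$. By Assumption 1, the good points form a nonempty Zariski open set. A good point is rigid by Lemma 1, so the image of $dT|_a$ is the tangent space of $V$ at $T(a)$.

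**Lemma 2.** *Suppose that $V'\subseteq V$, that $a$ is good, and that $T'(c)=T(a)$. Then $\operatorname{im}E'_v(c)\subseteq\operatorname{im}E_v(a)$ for every $v$.*

*Proof.* Varying the core $c_v$ sweeps out the linear space $\mathbb C^{n_v}\otimes\operatorname{im}E_v'(c)$. This space lies in $V$ and contains $T(a)$, so it lies in the tangent space.

Let $y\in\operatorname{im}E'_v(c)$. There is then a $\delta$ such that $dT|_a(\delta)$ equals $y$ on the subtensor $x_v=1$ and vanishes elsewhere. Delete the first slice of $v$. The restriction of $\delta$ lies in the kernel at the resulting rigid point. After subtracting some $X\cdot a$, we may therefore assume that $\delta$ is supported on the deleted slice. Hence $y=E_v(a)\delta_{v,1}$. ∎

**Lemma 3.** *Suppose that $V'\subseteq V$, that $a$ is good, and that $T'(a')=T(a)$. There are injective linear maps $\varphi_v:B'_v\to B_v$ such that, with $\varphi$ applied slice by slice,*

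$$\varphi a'=a,\qquad E_v'(a')=E_v(a)\varphi_v,\qquad \Omega_{r'}(b_1,\dots,b_N)=\Omega_r(\varphi_1b_1,\dots,\varphi_Nb_N).$$

*Proof.* By Lemma 2 and the injectivity of $E_v(a)$, the second equation defines $\varphi_v$ uniquely. The first follows from

$$E_v(a)\varphi_va'_{v,i}=E'_v(a')a'_{v,i}=E_v(a)a_{v,i}.$$

Let $\mathcal N$ be a product of open balls around the slices of $a'$, small enough that $\varphi c$ is good for all $c\in\mathcal N$. We claim that every $c\in\mathcal N$ satisfies

$$E'_u(c)=E_u(\varphi c)\varphi_u\quad\text{for all }u.\tag{2}$$

This holds at $a'$. It suffices to show that it passes from $c$ to any $\tilde c\in\mathcal N$ that differs from $c$ in one slice, say at vertex $v$.

The environments of $v$ do not change, so (2) holds at $\tilde c$ for $u=v$. It follows that $T'(\tilde c)=T(\varphi\tilde c)$. For $u\ne v$, Lemma 2 now gives $E_u'(\tilde c)=E_u(\varphi\tilde c)\psi_u$ for some linear map $\psi_u$. Deleting the changed slice turns both $c$ and $\tilde c$ into the same point $c^-$. Restricting to the entries that do not use this slice, we obtain

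$$E_u(\varphi c^-)\psi_u=E'_u(c^-)=E_u(\varphi c^-)\varphi_u.$$

Since $\varphi c^-$ is rigid, $\psi_u=\varphi_u$. This proves (2).

Thus $T'(c)=T(\varphi c)$ on the open set $\mathcal N$, and hence for all $c$. Any one entry of this identity is the third equation. Finally, each coordinate of $b_v\in B'_v$ is a value of $\Omega_{r'}$ at $b_v$ and suitable basis vectors at the other vertices. So $\varphi_vb_v=0$ implies $b_v=0$. ∎

A list of $m$ tensors in $U_1\otimes\dots\otimes U_p$ has *full rank on leg $i$* if the induced map $U_i^*\to(\bigotimes_{j\ne i}U_j)^{\oplus m}$ is injective. If a core $a_v$ fails to have full rank on the leg $uv$, then $E_u(a)$ has a kernel. Hence, under Assumption 1, $n_v-1$ generic slices have full rank on every leg of $v$.

**Lemma 4.** *Let $B=U_1\otimes\dots\otimes U_p$ with $q_i=\dim U_i\ge2$, and let $m\ge1$. Suppose that some list of $m$ tensors has full rank on every leg. Then a generic list of $m+1$ tensors is not fixed by any nontrivial homomorphism $\rho:SL_2\to H=\prod_iGL(U_i)$ of algebraic groups.*

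*Proof.* There are finitely many $\rho$ up to conjugacy. Fix one, and let $B^\rho$ be its space of invariant tensors. It suffices to show that $H\cdot(B^\rho)^{m+1}$ is not dense in $B^{m+1}$. Suppose that it is dense.

For representations $U,W$ of $SL_2$, put

$$Q(U,W)=\dim(U\otimes W)-\dim(U\otimes W)^{SL_2}.$$

This is symmetric, nonnegative, and additive over direct sums. Let $W_i=\bigotimes_{j\ne i}U_j$ and $k_i=Q(U_i,U_i)$. The codimension of $B^\rho$ in $B$ is $\kappa=Q(U_i,W_i)$, for any $i$.

Representations of $SL_2$ are self-dual, so the centralizer of $\rho$ has codimension $\sum_ik_i$ in $H$. Both this centralizer and the three-dimensional group $\rho(SL_2)$ preserve $B^\rho$, and their intersection is finite. Density therefore requires

$$\sum_ik_i-3\ge(m+1)\kappa.\tag{3}$$

Density also provides $m$ invariant tensors with full rank on every leg. These give equivariant injections, so $W_i^{\oplus m}\cong U_i\oplus C_i$ for some representations $C_i$. In particular, $k_i\le m\kappa$. This contradicts (3) if $p=1$.

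If $p=2$, then $0\le Q(C_1,C_2)=(m^2+1)\kappa-m(k_1+k_2)$. Hence $k_1+k_2\le(m+1)\kappa$, contradicting (3).

If $p\ge3$, order the legs so that $q_1\ge\dots\ge q_p$. Let $\chi_i$ be the character of $U_i$ on $SU(2)$ divided by $q_i$. It is real, $|\chi_i|\le1$, and $\int\chi_i^2=1-k_i/q_i^2$ for Haar probability measure. For $i\neq j$,

$$1-\frac{\kappa}{\dim B}=\int\prod_l\chi_l\le\frac12\int(\chi_i^2+\chi_j^2).$$

Averaging over pairs in $\{2,\dots,p\}$ gives

$$\kappa\ge\frac{\dim B}{p-1}\sum_{i\ge2}\frac{k_i}{q_i^2}\ge\sum_{i\ge2}k_i,$$

because $\dim B\ge2^{p-2}q_2^2\ge(p-1)q_2^2$. Together with $k_1\le m\kappa$, this contradicts (3). ∎

The next lemma is the known uniqueness statement for injective networks (Molnár et al., 2018). We include a short proof.

**Lemma 5.** *If invertible maps $\varphi_v:B_v\to B_v$ preserve $\Omega_r$, then they form a gauge transformation.*

*Proof.* For $u\ne v$, let $\mathcal A_{uv}$ consist of the operators $M$ on $B_u$ whose insertion in $\Omega_r$ has the same effect as the insertion of some operator $M'$ on $B_v$. Write $B_u=\mathbb C^{r_{uv}}\otimes F$. The other vertices can select any coordinate of $F$. For an input $b\otimes e_j$ at $u$, the expression with $M'$ vanishes unless coordinate $j$ is selected, and its value is then independent of $j$. Hence $\mathcal A_{uv}=\operatorname{End}(\mathbb C^{r_{uv}})\otimes I$.

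Conjugation by $\varphi_u$ preserves each $\mathcal A_{uv}$. Automorphisms of matrix algebras are inner, and these algebras generate $\operatorname{End}(B_u)$. Therefore $\varphi_u=\bigotimes_vg_{uv}$. Evaluating $\Omega_r$ on product vectors gives $g_{uv}^\top g_{vu}=\mu_{uv}I$ with $\prod_{u<v}\mu_{uv}=1$, as required. ∎

*Proof of Theorem 1.* Suppose that $V'=V$. A generic point $a$ is good, and its cores satisfy the conclusion of Lemma 4. The tensors of such points contain a dense open subset of $V$, and so does the image of $T'$. We can thus choose such an $a$, and some $a'$, with $T'(a')=T(a)$. Take $\varphi$ and $\mathcal N$ from Lemma 3 and its proof.

*Step 1: embedding the gauge algebra.* Fix a pair $uv$ with $r'_{uv}\ge2$, and let $X'\in\mathfrak{sl}(r'_{uv})\subseteq\mathfrak g'$. For $c\in\mathcal N$, differentiating $T'=T\circ\varphi$ shows that $\varphi(X'\cdot c)\in\ker dT|_{\varphi c}$. By rigidity there is a unique $X(c)\in\mathfrak g$ with

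$$X(c)\cdot\varphi c=\varphi(X'\cdot c).$$

This equation still determines $X(c)$ after any one slice is deleted. So $X(c)$ is unchanged when one slice of $c$ changes, and it is constant on $\mathcal N$. Call it $\rho(X')$. By linearity in $c$,

$$\rho(X')_w\,\varphi_w=\varphi_w\,X'_w\quad\text{for every vertex }w.\tag{4}$$

Uniqueness and (4) show that $\rho$ is a Lie algebra homomorphism. It is injective because $\varphi_u$ is. Its image has no scalar part, since $\mathfrak{sl}(r'_{uv})$ is simple.

*Step 2: the embedding respects edges.* If $w\notin\{u,v\}$, then $X'_w=0$. By (4), $\rho(X')_w$ kills every slice of $a_w=\varphi_wa'_w$. Suppose that the component of $\rho$ on some edge at $w$ were nonzero. By simplicity it would be injective. Restricting to a copy of $\mathfrak{sl}_2$ and exponentiating would then contradict Lemma 4.

So $\rho$ takes its values in $\mathfrak{sl}(r_{uv})$, which gives $r'_{uv}\le r_{uv}$. Thus $r'\le r$ entrywise.

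*Step 3: equality.* Pad $a'$ with zeros to obtain cores $\tilde a$ for $r$ with $T(\tilde a)=T(a)$. Lemma 3, applied with $r$ as the competing structure, shows that all environments of $\tilde a$ are injective. Every core of $\tilde a$ therefore has full rank on every leg. No padding can have occurred, so $r'=r$. This proves part 1.

By Lemma 1 and (1), $\operatorname{score}(r)=\dim V$. Hence $\operatorname{score}(r')\le\operatorname{score}(r)$ implies $\dim V'\le\dim V$. Part 2 now follows from Proposition 1 and part 1. Part 3 follows from Lemma 3 with $r'=r$ and Lemma 5. ∎

### A.3 Proof of Corollary 1

Part 1 uses the standard dimension argument of algebraic compressed sensing (Breiding et al., 2023). Let $W$ be the union of the finitely many varieties $V(r')$ of dimension at most $d$, with the point $T$ removed. Consider the subset of $W$ that fits the examples seen so far, and choose a point $S$ in each of its irreducible components. The polynomial $\langle S-T,z_1\otimes\dots\otimes z_N\rangle$ is nonzero, so the next example almost surely excludes all these points. The dimension thus drops with each example, and after $d+1$ examples the subset is empty. Theorem 1 then identifies the structure.

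For part 2, the features $z_1\otimes\dots\otimes z_N$ have identity second moment. With probability tending to one, their empirical second moment is at least $I/2$. Let $\xi$ be $m^{-1/2}$ times the sum of the features weighted by the noise, so that $\|\xi\|=O_P(1)$. For all real $S$,

$$\mathrm{RSS}(S)-\mathrm{RSS}(T)\ge\tfrac m2\|S-T\|^2-2\sqrt m\,\|\xi\|\,\|S-T\|\ge\tfrac m4\|S-T\|^2-4\|\xi\|^2.$$

A structure with score at least $d+1$ therefore loses to $r$ by at least $\lambda_m-4\|\xi\|^2$. By Theorem 1 and Proposition 1, the varieties of all other structures $r'\ne r$ lie at distance at least some $\eta>0$ from $T$. They lose by at least $m\eta^2/4-4\|\xi\|^2-\lambda_md$. Both bounds tend to infinity in probability. ∎

### A.4 Proof of Proposition 2

Here and in Appendix A.6, we move multiples of the identity between the edge matrices and $t$. Each element of $\mathfrak g$ is then uniquely represented by matrices $X_{uv}$ with $(X_{uv})_{00}=0$ and scalars $t_v$ with sum zero.

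By Lemma 1, we may assume that $n_v=1+\sum_u(r_{uv}-1)$. At vertex $u$, let $[v,i]$ denote the basis vector of $B_u$ with index $i$ on the leg $uv$ and index 0 on all other legs. All the $[v,0]$ coincide, and we call this vector the *vacuum*. Take the $n_u$ distinct vectors $[v,i]$ as the slices of $u$.

For a variation $\delta$, define an $r_{uv}\times r_{uv}$ matrix $\Delta_{uv}$. Its $(i,j)$ entry is the coordinate $[v,i]$ of the variation of the slice $[v,j]$ of $u$. The entry $s_u=(\Delta_{uv})_{00}$ does not depend on $v$. If $\delta=X\cdot a$, then $s_u=t_u$, and $\Delta_{uv}=X_{uv}+t_uI$ for $u<v$. So $X\mapsto X\cdot a$ is injective.

Let $\delta\in\ker dT|_a$. The tensor entry in which every vertex selects the vacuum gives $\sum_us_u=0$. Subtracting a gauge direction, we may assume that all $s_u=0$ and that $\Delta_{uv}=0$ for $u<v$.

Next let $u$ select $[v,j]$, let $v$ select $[u,i]$, and let the other vertices select the vacuum. The derivative of this entry is $(\Delta_{uv})_{ij}+(\Delta_{vu})_{ji}$. Hence all the matrices $\Delta$ vanish.

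Finally, fix a vertex $v$ and a multi-index $y$ of $B_v$. Let $v$ select any slice, and let each $u\ne v$ select $[v,y_u]$. In the derivative of this entry, the contribution of $u\ne v$ is a multiple of an entry of $\Delta_{uv}$, so it vanishes. The contribution of $v$ is coordinate $y$ of the variation of its selected slice. Thus $\delta=0$. The same selections show that $E_v(a)$ reads off every coordinate of $B_v$, so it is injective. ∎

### A.5 Proof of Proposition 3

By Lemma 1, it suffices to prove rigidity when one vertex $z$ has a single slice and all others have two. Let $\ell=\lceil\log_2D\rceil$ and $s=2k(\ell+1)$, so that $L\ge3s$.

Contracting the cores in a region $A$ gives a block core $a_A$. Call $A$ *injective* if the slices of $a_A$ span the space of its boundary legs.

*Step 1: injective regions.* We claim that a region is generically injective if each of its maximal axis-parallel segments is a whole cycle or has at least $s$ vertices.

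Color each vertex by the sum of its coordinates, taken in $\{0,\dots,L-1\}$, modulo $k$. Identify the colors with the directions. Take each slice to be a tensor product of $k$ matrices, one per direction, where only the matrix in the direction of the vertex's color may depend on the slice.

A segment of at least $s$ vertices contains $2\ell$ vertices other than $z$ whose color is its direction. If the segment is not a cycle, give the first $\ell$ of these the matrices

$$F_x=\sum_{0\le i<D,\ i\equiv x\ (\mathrm{mod}\ 2)}e_ie_{\lfloor i/2\rfloor}^\top,\qquad x\in\{0,1\},$$

and give the next $\ell$ their transposes. Let all other matrices be the identity. The products along such a segment include every $e_ie_j^\top$. Different segments are controlled by different vertices, and whole cycles contribute nonzero scalars. This proves the claim.

Fix $a$ for which all these regions are injective. For the edge from the origin to $(1,0,\dots,0)$, take

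$$A=[1-s,0]^k,\qquad B=[1,s]\times[0,s-1]^{k-1},$$

and let $C$ be the rest of the lattice. All three regions are injective, and the given edge is the only one between $A$ and $B$. By symmetry, every edge has such a partition.

For each vertex $v$, take a cube with $s+1$ vertices per side and a corner at $v$, and let $K_v$ be that cube without $v$. Then $K_v$, $K_v\cup\{v\}$ and their complements are injective. So is the complement of $v$, which means that $E_v(a)$ is injective.

*Step 2: the kernel.* A network whose cores are all injective is rigid. Indeed, Proposition 2 applies to its sizes, and any two injective cores of the same size differ by an invertible change of basis of the mode, which preserves rigidity.

Let $T^f(a;M)$ be the tensor obtained by inserting a matrix $M$ on the edge $f$. Its derivative with respect to $a$ in the direction $X\cdot a$ is

$$T^f(a;\,X_f^\top M-MX_f^\top).\tag{5}$$

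The partition for $f$ shows that $M\mapsto T^f(a;M)$ is injective. So $X\cdot a=0$ forces every traceless $X_f$ to vanish, and then $X=0$.

Let $\delta\in\ker dT|_a$. It induces a gauge direction of the three-block network for $f$. Hence the derivative of $T^f(a;M)$ along $\delta$ has the form (5) for some $X_f$. After subtracting the gauge direction with these components, this derivative is zero for all $f$ and $M$.

Now suppose that a region $K$ and its complement are injective. Rigidity of the two-block network gives $\delta_K=Ya_K$ and $\delta_{K^c}=-Y^\top a_{K^c}$ for an operator $Y$ on the boundary legs. By the previous paragraph, $Y^\top$ commutes with every matrix on every boundary edge. So $Y$ is a scalar.

Apply this to $K_v$ and $K_v\cup\{v\}$. By the product rule, the contraction of $a_{K_v}$ with $\delta_v-t_va_v$ vanishes for some scalar $t_v$. Since $K_v$ is injective, $\delta_v=t_va_v$. Finally, $T(a)\ne0$ gives $\sum_vt_v=0$, so $\delta$ is a gauge direction. ∎

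### A.6 Proof of Proposition 4

Again let $z$ have one slice and all other vertices two.

*Step 1: the point.* For a symmetric $D\times D$ matrix $J$, define a slice $b^J$ as follows. Its coordinate is $J_{ij}$ if two legs carry $i$ and $j$ and the remaining legs carry 0. Coordinates with three or more nonzero indices vanish. Thus $b^J$ acts as $J$ between any two legs when the others receive $e_0$.

Let $J_{ij}=1$ for $|i-j|\le1$ and $J_{ij}=0$ otherwise. Give each $v\ne z$ an *off* slice $e_0\otimes\dots\otimes e_0$ and an *on* slice $b^J$. Give $z$ the slice $b^I$. The off slices and $b^I$ are the *background* slices. If all but one of the legs of $z$ receive $e_0$, then $z$ supplies $e_0$ on the remaining leg.

For a variation $\delta$, let $s_w$ be the all-zero coordinate of the variation of the background slice of $w$. A gauge direction has $s_w=t_w$. If $\delta\in\ker dT|_a$, the entry with all background slices gives $\sum_ws_w=0$. We may therefore subtract a gauge direction and assume that all $s_w=0$. We compute with $a+\varepsilon\delta$ modulo $\varepsilon^2$.

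We use the following observation.

$(*)$ *If $w$ is at distance at least 3 from every vertex that is on, then its variation contributes nothing.* Indeed, all neighbors of $w$ supply $e_0$, so the contribution has the factor $s_w=0$.

*Step 2: messages.* For adjacent $u,v$, the *branch* $u\to v$ consists of the vertices within distance $D+3$ of $v$ whose shortest path to $v$ passes through $u$. Fix a path of $D$ vertices in this branch starting at $u$. It exists by the degree and girth assumptions.

For $0\le j<D$, switch on the first $j$ vertices of this path other than $z$. Contract the branch, with background slices elsewhere and $e_0$ on all outgoing edges except $uv$. Let the resulting vector be column $j$ of a matrix

$$M_{u\to v}+\varepsilon\dot M_{u\to v}.$$

Column $j$ of $M_{u\to v}$ is $J^je_0$. So $M_{u\to v}$ is triangular and invertible, and it fixes $e_0$. The $(0,0)$ entry of $\dot M_{u\to v}$ is a sum of terms $s_w$, so it is zero.

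Consider a gauge direction with $t=0$. Its components inside the branch cancel, and those on the far boundary contribute nothing by $(*)$. For $u<v$, it therefore has $\dot M_{u\to v}=X_{uv}M_{u\to v}$. Together with $s_w=t_w$, this shows that $X\mapsto X\cdot a$ is injective.

For our kernel vector, the matrix $\dot M_{u\to v}M_{u\to v}^{-1}$ has zero $(0,0)$ entry. Subtracting the gauge direction with these matrices and $t=0$, we may assume that $\dot M_{u\to v}=0$ whenever $u<v$.

*Step 3: the kernel.* Let $U$ be either the union of the branches $u\to v$ and $v\to u$, or the ball of radius $D+3$ around $v$. Since the girth is at least $2D+9$, the set $U$ induces a tree, and no outside vertex has two neighbors in $U$.

Consider the tensor entries obtained by using the selections of Step 2 in these branches, any slice at $v$ in the case of the ball, and background slices outside $U$. By $(*)$, variations outside $U$ contribute nothing. The unperturbed outside vertices, including $z$ if it lies outside, supply $e_0$. Each such entry therefore equals the contraction of $U$ with $e_0$ on its outgoing edges.

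For the first choice of $U$, these entries form the matrix

$$(M_{u\to v}+\varepsilon\dot M_{u\to v})^\top(M_{v\to u}+\varepsilon\dot M_{v\to u}).$$

Its $\varepsilon$ term vanishes, so $\dot M$ is zero in both directions on every edge.

For the second choice, the entries are the contractions of $a_{v,i}+\varepsilon\delta_{v,i}$ with the invertible matrix $\bigotimes_uM_{u\to v}$. Hence $\delta_{v,i}=0$ for every $v$ and $i$. The same entries show that $E_v(a)$ is injective. Thus $a$ is rigid. ∎
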